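# A NEARLY OPTIMAL LOCAL RULE FOR ORDERING ASYNCHRONOUS GRADIENT UPDATES IN SINGLE DESTINATION CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the order of price updates in dual gradient algorithms for strictly convex network flow problems with $n$ nodes, one destination, nonnegative inputs and a Lipschitz dual gradient. Prices start at zero, and accuracy is measured by the undelivered traffic. We propose that a node update when its accumulated surplus fills a buffer. With half the usual stepsize and a buffer adapted to the delay bound, this rule reaches accuracy $2\epsilon$ on every network with $O(\log n)$ times the work that the best order needs for accuracy $\epsilon$. No rule that discovers the costs as the traffic spreads can guarantee a factor $o(\log n/(\log\log n)^3)$. Without delays, a suitably tuned variant reaches accuracy $3\epsilon$ within logarithmic factors of both the least work and the least parallel time for accuracy $\epsilon$.

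**Key words.** convex network flows, asynchronous iterations, gradient methods, update order, competitive analysis.

## 1. INTRODUCTION

The theory of asynchronous iterations gives conditions under which every order of updates leads to a solution (see [4] and [5]). For the dual of the strictly convex network flow problem, such results are due to Bertsekas and El Baz [3] for relaxation and to El Baz [7] for gradient methods. In the setting of [7] there is one destination, the prices increase from zero, and the computation stops when almost all the traffic reaches the destination. The experiments of [7] ask how much is gained by giving up synchronization. Convergence theorems do not answer this question, since different orders can require very different amounts of work.

The choice of an order is an old problem. Southwell's rule [16] updates the largest residual, and other rules sample a component with a probability that increases with its residual (see [6] and [14]). The known rates involve eigenvalues, strong convexity constants or the concentration of the residual, and are compared with those of uniform or cyclic selection (see also [9] and [12]). It is remarked in [12, Section 6.2] that strategies which look ahead might be faster than greedy ones. Bounds valid for all orders were obtained by Paterson et al. [13] for the line, and by Florescu, Peres and Rácz [8] for lattices and several other families of graphs. These two papers, which concern linear diffusion, are the closest to ours, and we borrow from them the idea of bounding the number of moves through a dissipated energy. Instance optimality has also been studied for the query complexity of one PageRank value (see [2]), which is a different question. To our knowledge, no rule was known to approach the best order on every network for the stopping test of [7], even with quadratic costs.

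We give such a rule and show that its guarantee is nearly the best possible. Each node sums its surplus over time and takes a gradient step when the sum fills a buffer. As in competitive analysis [15], we compare this *backlog rule* with an order chosen with full knowledge of the problem. Let $M(\epsilon)$ be the least number of gradient updates that leaves at most $\epsilon$ units of traffic undelivered. Under the assumptions of [7], with half its stepsize, we prove the following.

- With bounded delays and a large enough buffer, the backlog rule reaches accuracy $2\epsilon$ in at most $72(1+\ln n)M(\epsilon)$ updates (Theorem 3.2). The factor does not depend on the topology, the costs or $\epsilon$. With the stepsize of [7] itself, it is multiplied by a logarithm of the maximum degree.
- If the destination broadcasts the undelivered traffic, a variant reaches accuracy $3\epsilon$ with linear speedup. The speedup continues until the time is within a logarithmic factor of the number of synchronous iterations multiplied by the communication time (Theorem 3.3).
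- Every on-line rule, even a centralized and randomized one, loses a factor of order $\ln n/(\ln\ln n)^3$ on some networks of large degree (Theorem 4.1).

For this stopping test the synchronous and cyclic orders can lose a factor of order $n$, and Southwell's rule an unbounded factor. All comparisons are among orders of gradient steps. Overrelaxation, momentum and Newton methods are outside their scope.

Section 2 describes the problem and derives inequalities that every order must satisfy. The backlog rule is analysed in Section 3. Section 4 contains the lower bounds, and Section 5 lists some open questions.

## 2. THE NETWORK FLOW PROBLEM AND ITS SCHEDULES

Let $G=(N,A)$ be a connected directed graph without loops, with $n\ge3$ nodes and a destination $d$. Each node $i\ne d$ has an input $b_i\ge0$, and $B$ is the total input. The problem is

$$\min\sum_{(i,j)\in A}c_{ij}(f_{ij})\quad\text{subject to}\quad\sum_{(i,j)\in A}f_{ij}-\sum_{(m,i)\in A}f_{mi}=b_i,\quad i\ne d. \tag{1}$$

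We suppose that (1) and its dual have solutions, and we keep the hypotheses of [7], the last one in dual form:

(a) $c_{ij}$ is strictly convex and lower semicontinuous;

(b) its conjugate $c^*_{ij}$ is finite everywhere;

(c) $c_{ij}$ attains its minimum at $0$;

(d) $\nabla c^*_{ij}$ is Lipschitz with a constant $\beta_{ij}\le\beta$.

Let $a_i$ be the number of arcs incident to $i$, let $a=\max_{i\in N}a_i$, and let $\beta_i$ be the sum of the constants $\beta_{ij}$ of these arcs. Price vectors always have $p_d=0$, and sums over nodes omit $d$. Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part $x^+$ are taken componentwise.

The dual problem is to minimize

$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_ib_ip_i .$$

At prices $p$, the arc $(i,j)$ carries the flow $\nabla c^*_{ij}(p_i-p_j)$. The *surplus* of node $i$ is

$$r_i(p)=-\frac{\partial q}{\partial p_i}=b_i+\sum_{(m,i)\in A}\nabla c^*_{mi}(p_m-p_i)-\sum_{(i,j)\in A}\nabla c^*_{ij}(p_i-p_j).$$

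It is nondecreasing in $p_j$ for $j\ne i$. Raising $p_i$ by $y$ lowers it by an amount between $0$ and $\beta_iy$. By (c), $r_i(0)=b_i$.

The *undelivered traffic* is $R(p)=\sum_ir_i(p)$. It equals $B$ minus the net flow into $d$, so it is nonincreasing in $p$ and can be observed at the destination. The stopping test of [7] is $R(p)\le\epsilon$. Throughout, $0<\epsilon<B$.

An update of node $i$ costs $w_i$ units of work, where $w_i$ is a positive integer. Put $H=1+\ln\sum_iw_i$. The stepsize of node $i$ is $1/\alpha_i$, with $\alpha_i=\gamma w_i$ for some $\gamma>0$. We assume that one of two cases holds:

(A) $\alpha_i\ge2\beta_i$ for all $i\ne d$; we then put $\nu=2$.

(B) $w_i=1$ and $\alpha_i=\beta a$ for all $i\ne d$; we then put $\nu=5+\lceil2\log_2a\rceil$.

Case (B) is the algorithm of [7]. Case (A) contains the same algorithm with half the stepsize. It also contains a scaled algorithm, with $w_i=a_i$ and $\gamma=2\beta$, for which work counts messages. In both cases the mapping $F$ with components $F_i(p)=p_i+r_i(p)/\alpha_i$ is isotone.

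A *schedule* is a sequence of price vectors such that

$$u^0=0,\qquad u^t\le u^{t+1}\le F(u^t).$$

Its work is the sum of $w_i$ over all changes of a price $u_i$. Since $u^{t+1}\le F(u^t)\le F(u^{t+1})$, surpluses are nonnegative along a schedule. Simultaneous changes can be made one after another, because raising one price does not lower the other surpluses.

Let $M(\epsilon)$ be the least work of a schedule that reaches $R\le\epsilon$. Let $T(\epsilon)$ be the least $t$ with $R(F^t(0))\le\epsilon$. Both are finite, by the monotone convergence argument of [7, Theorem 3.1].

By isotonicity, any asynchronous gradient iteration started at zero stays below the schedule that updates the same nodes without delays. Hence every such iteration needs at least $M(\epsilon)$ units of work and $T(\epsilon)$ rounds.

We call a schedule *cautious* if it changes one price at a time, and if each step of length $\ell$ at a node $i$ leaves a surplus of at least $\alpha_i\ell$ at $i$.

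**THEOREM 2.1.** There is a cautious schedule of work $K\le\nu M(\epsilon)$ whose final vector $u$ satisfies $R(u)\le\epsilon$.

*Proof.* Take a schedule $\{u^t\}$ of work $M(\epsilon)$ that reaches $R\le\epsilon$ and changes one price at a time.

In case (A), a step of length $\ell$ leaves a surplus of at least $\alpha_i\ell-\beta_i\ell\ge\alpha_i\ell/2$. It suffices to cut each step into two halves.

In case (B), write $\alpha=\beta a$. A *half step* at a node $j$ raises its price by $r_j/(2\alpha)$, and is cautious. Suppose that we have reached a vector above $u^{t-1}$, and that $u^t$ is obtained from $u^{t-1}$ by raising node $i$ by $\ell$. We show that at most $\nu$ half steps lead above $u^t$. This proves the theorem, since $R$ is nonincreasing.

Denote the current vector by $u^{t-1}+y$, with $y\ge0$. We must obtain $y_i\ge\ell$. As $r_i\ge\alpha(\ell-y_i)$, we have $\ell-y_i\le\ell/(8a^2)$ after $\nu-2$ half steps at $i$. Suppose that $y_i<\ell$ still holds. One more half step at $i$ is enough as soon as

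$$r_i\ge\beta\ell/(4a). \tag{2}$$

If $d$ is the only neighbor of $i$, then $a_i\le a_d-1\le a-1$. Thus $r_i\ge\alpha\ell-\beta(a-1)y_i\ge\beta\ell$, and (2) holds.

Otherwise choose an arc joining $i$ to a node $j\ne d$. Let $\varphi$ be the increase, relative to $u^{t-1}$, of the flow from $i$ to $j$ along this arc. Then

$$\varphi\le\beta(y_i-y_j)^+,\qquad r_i\ge\beta\ell-\varphi,\qquad r_j\ge\varphi-\alpha y_j .$$

If $\varphi\le\beta\ell/2$, then (2) holds. If not, one half step at $j$ gives $y_j\ge\beta\ell/(4\alpha)=\ell/(4a)$. After it, $\varphi\le\beta\ell-\beta\ell/(4a)$, and (2) holds. Q.E.D.

We fix this cautious schedule $\{u^t\}$, with its work $K$ and final vector $u$. For $0<y<u_i$, let $\rho_i(y)$ be $\gamma$ times the length of the step in which the price of node $i$ passes $u_i-y$. Each step contributes $1/\gamma$ to the integral of $1/\rho_i$, so

$$\gamma\sum_iw_i\int_0^{u_i}\frac{dy}{\rho_i(y)}=K. \tag{3}$$

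The next inequality says that, at each distance from its end, the schedule cannot take long steps at many nodes.

**THEOREM 2.2.** Let $p\ge0$ satisfy $r(p)\ge0$, and put $e=(u-p)^+$. For every $h>0$,

$$\sum_iw_i\int_0^{\min\{h,e_i\}}\rho_i(y)\,dy\le hR(p). \tag{4}$$

*Proof.* Let $e'_i=(e_i-h)^+$ and $z^t=(p+e')\vee u^t$. This sequence goes from $p+e'$ to $p+e$.

Suppose that step $t$ of the schedule has length $\ell$ and is made at node $i$, and let $x=z_i^t-z_i^{t-1}$. If $x>0$, then $z_i^t=u_i^t$ and $z^t\ge u^t$. Therefore $r_i(z^t)\ge r_i(u^t)\ge w_i\gamma\ell$. By convexity, $q(z^{t-1})-q(z^t)\ge w_i\gamma\ell x$. Summing over $t$, we find that the left side of (4) is at most $q(p+e')-q(p+e)$.

For any vector $y$ with $y_d=0$, we can write

$$q(p+y)=q(p)-\sum_ir_i(p)y_i+\sum_{(i,j)\in A}\psi_{ij}(y_i-y_j),$$

where each $\psi_{ij}$ is convex and attains its minimum at $0$. The number $e_i'-e_j'$ lies between $0$ and $e_i-e_j$, so $\psi_{ij}(e'_i-e'_j)\le\psi_{ij}(e_i-e_j)$. Hence

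$$q(p+e')-q(p+e)\le\sum_ir_i(p)(e_i-e'_i)\le hR(p).$$

Q.E.D.

We now turn (4) into a measure of progress.

**THEOREM 2.3.** There is a nonnegative, nonincreasing function $\Psi$ on the nonnegative price vectors, with $\Psi(0)\le4K$ and the following property. Let $p\ge0$, $r(p)\ge0$ and $R(p)>0$, and put

$$e=(u-p)^+,\qquad\kappa_i=\sum_{j:\,e_j\ge e_i}w_j .$$

If $0<s\le\alpha_ie_i$, $p'\ge p$ and $p'_i=p_i$, then raising $p'_i$ by $s/\alpha_i$ lowers $\Psi(p')$ by at least $\kappa_is/R(p)$.

*Proof.* We use Hardy's inequality with exponent $-1$ (see [10] for inequalities of this family). For a positive step function $g$ on $(0,X)$, it reads

$$\int_0^X\frac{x\,dx}{\int_0^xg}\le2\int_0^X\frac{dy}{g(y)}. \tag{5}$$

Indeed, by the Cauchy–Schwarz inequality the integrand on the left is at most $4x^{-3}\int_0^xy^2g(y)^{-1}dy$, and (5) follows by exchanging the integrals.

For $0<h\le u_i$, put $\bar\rho_i(h)=h^{-1}\int_0^h\rho_i$. For fixed $h$, list the numbers $\bar\rho_i(h)$ with $u_i\ge h$, repeating each one $w_i$ times. Let $\mu(h,m)$ be the mean of the $m$ smallest entries. It is nondecreasing in $m$. Define

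$$n_p(h)=\sum_{i:\,u_i-p_i\ge h}w_i,\qquad\Psi(p)=\gamma\int_0^\infty\sum_{m=1}^{n_p(h)}\frac{1}{\mu(h,m)}\,dh .$$

Apply (5) to the nondecreasing function whose values on successive unit intervals are the entries of the list. For $m-1<x\le m$, its mean on $(0,x)$ is at most $\mu(h,m)$. We obtain

$$\sum_{m=1}^{n_0(h)}\frac1{\mu(h,m)}\le2\sum_{i:\,u_i\ge h}\frac{w_i}{\bar\rho_i(h)} .$$

Integrating in $h$, applying (5) to each $\rho_i$ and using (3), we get $\Psi(0)\le4K$.

If $n_p(h)>0$, then (4) gives

$$n_p(h)\,\mu(h,n_p(h))\le\sum_{i:\,e_i\ge h}w_i\bar\rho_i(h)\le R(p).$$

Now raise $p_i'$ by $s/\alpha_i$. For each $h\in(e_i-s/\alpha_i,\,e_i]$, this removes $w_i$ terms from the sum that defines $\Psi(p')$. Their indices are at most $n_{p'}(h)\le n_p(h)$. Each term is therefore at least $n_p(h)/R(p)\ge\kappa_i/R(p)$. The total decrease is at least $\gamma(s/\alpha_i)w_i\kappa_i/R(p)=\kappa_is/R(p)$. Q.E.D.

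## 3. THE BACKLOG ALGORITHM

Time is divided into ticks $k=0,1,\dots$, and $p(k)=0$ for $k\le0$. At tick $k$, node $i$ knows its own price and a value $p_j(\tau^i_j(k))$ for each neighbor $j$. We assume that $\tau^i_j(k)$ is nondecreasing in $k$, and that

$$k-D\le\tau_j^i(k)\le k .$$

The delays are otherwise arbitrary. Let $\tilde r_i(k)$ be the surplus of $i$ computed from these values.

Each node has a counter, initially zero. Given positive buffer sizes $Y_k$, node $i$ acts as follows at tick $k$.

1. It adds $\tilde r_i(k)/Y_k$ to its counter.
2. If the counter is at least $w_i$, it sets $p_i(k+1)=p_i(k)+\tilde r_i(k)/\alpha_i$ and resets the counter to zero. Otherwise it keeps its price.

With a constant buffer the rule is entirely local. Moreover, $\tilde r_i$ changes only when $i$ updates or receives a price, so the counter can be replaced by a timer. We do not count this bookkeeping as work. Triggering by an integral is familiar in signal sampling (see [11]), and the rule is a deterministic relative of sampling in proportion to the residual.

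An update leaves $\tilde r_i$ nonnegative, and newer prices can only increase it. By induction, the prices are nondecreasing, $0\le\tilde r_i(k)\le r_i(p(k))$, and $\tilde r_i$ is nondecreasing between updates of $i$. Thus $\{p(k)\}$ is a schedule.

Put $R_k=R(p(k))$. An update of $i$ consumes at least $w_i$ from its counter, so

$$\text{work done before tick }k_1\ \le\ \sum_{k<k_1}\frac{R_k}{Y_k}. \tag{6}$$

Here and below, sums over ticks start at $0$. Both of our upper bounds come from the following estimate.

**THEOREM 3.1.** Let $0<\eta\le1$. Let $0\le\bar u\le u$ and $\epsilon_0>0$ satisfy $\sum_ir_i(\bar u)^+\le\epsilon_0$, and put $V(k)=\sum_i\alpha_i(\bar u_i-p_i(k))^+$. If $R_k>(1+\eta)\epsilon_0$ for all $k<k_1$, then

$$\sum_{k<k_1}\frac{R_k}{Y_k}\le\frac{32HK}{\eta^2}+\frac4\eta\sum_{k<k_1}\frac{V(k-D)-V(k+1)}{Y_k}. \tag{7}$$

*Proof.* Put

$$v(k)=p(k)\wedge\bar u,\qquad s_i(k)=\min\{\tilde r_i(k),\ \alpha_i(\bar u_i-v_i(k))\}.$$

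We first show that the numbers $s_i(k)$ account for much of the undelivered traffic. Let $\delta_i$ be the sum, over the arcs joining $i$ to a neighbor $j$, of the Lipschitz constant of the arc times $v_j(k)-v_j(k-D)$. Since $\beta_j\le\alpha_j$, we have $\sum_i\delta_i\le V(k-D)-V(k)$. We claim that

$$s_i(k)\ge r_i(v(k))-r_i(\bar u)^+-\delta_i . \tag{8}$$

The inequality $F_i(v(k))\le F_i(\bar u)$ gives $\alpha_i(\bar u_i-v_i(k))\ge r_i(v(k))-r_i(\bar u)$. If $p_i(k)\ge\bar u_i$, this proves (8), since $s_i(k)=0$. Otherwise $v_i(k)=p_i(k)$, and the prices seen by $i$ are at least $v_j(k-D)$. Then $\tilde r_i(k)\ge r_i(v(k))-\delta_i$, and (8) follows again.

Summing (8) and using $R(v(k))\ge R_k$, we get

$$\sum_is_i(k)\ge R_k-\epsilon_0-\bigl(V(k-D)-V(k)\bigr).$$

A node with $s_i(k)\ge w_iY_k$ updates at tick $k$, and lowers $V$ by $s_i(k)$. Let $I_k$ be the set of nodes with $0<s_i(k)<w_iY_k$, and let $\Delta_k=V(k-D)-V(k+1)$. For $k<k_1$ we have $R_k-\epsilon_0\ge\eta R_k/2$. Hence

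$$\sum_{i\in I_k}s_i(k)\ge\frac\eta2R_k-\Delta_k . \tag{9}$$

We next compare these quantities with the decrease of $\Psi$. Consider the updates made before tick $k_1$, taking simultaneous ones in any order. Append one fictitious update for each node $i$, of length $\tilde r_i(k_1-1)/\alpha_i$. Assign each pair $(i,k)$, with $k<k_1$ and $i\in I_k$, to the first update of $i$ at or after tick $k$.

That update starts from a vector $p'\ge p(k)$ with $p'_i=p_i(k)$. Its length is at least $\tilde r_i(k)/\alpha_i\ge s_i(k)/\alpha_i$, and $s_i(k)\le\alpha_i(u_i-p_i(k))$. By Theorem 2.3, it lowers $\Psi$ by at least $\kappa_i(k)s_i(k)/R_k$, where $\kappa_i(k)$ is computed at $p(k)$.

The numbers $s_i(k)/(w_iY_k)$ assigned to one update have sum less than $2$. Indeed, the counter is below $w_i$ before the tick of the update, and that tick contributes less than $1$. Since the total decrease of $\Psi$ is at most $4K$,

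$$\sum_{k<k_1}\frac1{Y_k}\sum_{i\in I_k}\frac{\kappa_i(k)s_i(k)^2}{w_iR_k}\le8K. \tag{10}$$

Finally, order the nodes by decreasing $(u_i-p_i(k))^+$. Then $\kappa_i(k)$ is at least the total weight of the nodes up to and including $i$. Comparison with the harmonic series gives $\sum_iw_i/\kappa_i(k)\le H$. For any $\lambda>0$,

$$\frac{\kappa_is_i^2}{w_iR_k}\ge\lambda s_i-\frac{\lambda^2R_kw_i}{4\kappa_i}.$$

Take $\lambda=\eta/H$ and use (9). The inner sum in (10) is then at least $\eta^2R_k/(4H)-\eta\Delta_k/H$, which proves (7). Q.E.D.

**THEOREM 3.2.** Under the hypotheses of Section 2, let the delays be at most $D$ and let $Y_k=Y$ be constant. For all $0<\eta\le1$ and $0<\epsilon<B$, the backlog algorithm reaches $R\le(1+\eta)\epsilon$ with work at most

$$\nu M(\epsilon)\left(\frac{32H}{\eta^2}+\frac{4(D+1)B}{\eta Y}\right).$$

In particular, if $Y\ge(D+1)B$, the work is at most $36\,\nu HM(\epsilon)/\eta^2$.

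*Proof.* Apply Theorem 3.1 with $\bar u=u$ and $\epsilon_0=\epsilon$. The last sum in (7) telescopes, and is at most $(D+1)V(0)/Y$. A step of length $\ell$ in a schedule satisfies $\alpha_i\ell\le B$, so $V(0)=\sum_i\alpha_iu_i\le KB$.

The left side of (7) is thus bounded independently of $k_1$, and the required accuracy is reached at a finite tick. The bound on the work follows from (6) and $K\le\nu M(\epsilon)$. Q.E.D.

The algorithm does not use $\epsilon$, so a single run satisfies this bound at every accuracy.

We turn to parallel time. A machine that performs $P$ units of work per tick needs at least $\max\{M(\epsilon)/P,\,T(\epsilon)\}$ ticks, even without delays. Orders that are good for these two terms may look quite different. The next theorem shows that one run can approach both. It supposes that the destination makes $R_{k-D}$ available to all nodes at tick $k$.

**THEOREM 3.3.** Under the hypotheses of Section 2, let the delays be at most $D$, let $P>0$, and take $Y_k=R_{k-D}/P$. For $0<\epsilon<B$, put

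$$T_D=(D+1)\,T(\epsilon)\,\bigl(1+\ln(B/\epsilon)\bigr).$$

The backlog algorithm does at most $Pk$ units of work in its first $k$ ticks. It reaches $R\le3\epsilon$ with

$$\text{work}\le128\,\nu HM(\epsilon)+8PT_D,\qquad\text{number of ticks}\le\frac{128\,\nu HM(\epsilon)}P+9T_D .$$

*Proof.* The first assertion follows from (6), since $R_k\le R_{k-D}$.

Write $T=T(\epsilon)$, $u'=F^T(0)$ and $\bar u=u\wedge u'$. We have $r_i(\bar u)\le r_i(u)$ if $u_i\le u_i'$, and $r_i(\bar u)\le r_i(u')$ otherwise. Hence $\sum_ir_i(\bar u)^+\le2\epsilon$. We apply Theorem 3.1 with $\epsilon_0=2\epsilon$ and $\eta=1/2$, for any $k_1$ such that $R_k>3\epsilon$ when $k<k_1$.

We claim that $V(l)\le TR_l$ for every $l$. Put $z^t=p(l)\vee F^t(0)$. By isotonicity $z^{t+1}\le F(z^t)$, so

$$\sum_i\alpha_i(z_i^{t+1}-z_i^t)\le R(z^t)\le R_l .$$

Summing over $t<T$ and using $\bar u\le u'$ proves the claim.

Now expand $V(k-D)-V(k+1)$ as the sum of $V(l)-V(l+1)$ over $k-D\le l\le k$. For these indices $R_{k-D}\ge R_l$. Therefore

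$$\sum_{k<k_1}\frac{V(k-D)-V(k+1)}{R_{k-D}}\le(D+1)\sum_{l<k_1}\frac{V(l)-V(l+1)}{R_l}\le(D+1)\int_0^{TB}\frac{dx}{\max\{x/T,\epsilon\}}=T_D .$$

Inequality (7) becomes

$$P\sum_{k<k_1}\frac{R_k}{R_{k-D}}\le128HK+8PT_D .$$

Together with (6), this bounds the work. Since $x\ge1+\ln x$, the sum on the left is at least

$$k_1-\sum_{k<k_1}\ln\frac{R_{k-D}}{R_k}\ \ge\ k_1-D\ln\frac B\epsilon\ \ge\ k_1-T_D .$$

This bounds $k_1$. Q.E.D.

For $P\le HM(\epsilon)/T_D$, the work is $O(\nu HM(\epsilon))$ and the time bound decreases like $1/P$. At the upper end of this range the time is $O(\nu T_D)$. For comparison, the synchronous algorithm takes $(D+1)T(\epsilon)$ ticks when every message has delay $D$.

These results also apply to PageRank on an undirected graph with degrees $g_i\ge1$ and teleportation probability $\theta\in(0,1)$. Give each edge the flow function $(1-\theta)t$. Join each node $i$ to a new destination by an arc with flow function $\theta g_it$, and let the inputs be $\theta$ times the starting distribution. Take $w_i=g_i$ and $\gamma=2$. An update is then a push (see [1]) of half the residual, and $R/\theta$ is the $\ell_1$ error of the estimate $(g_ip_i)$. Theorem 3.2 compares the backlog rule with the best order of such pushes.

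## 4. PATHOLOGICAL CASES

In this section $w_i=1$ and $\alpha_i=\alpha$ for all $i$. An arc with *toll* $h\ge0$ and *capacity* $C\le\infty$ has cost $hf+f^2/2$ for $0\le f\le C$, and infinite cost elsewhere. Its flow at price difference $t$ is $\min\{C,(t-h)^+\}$. Hypotheses (a) to (d) hold with $\beta=1$.

### 4.1. Classical orders

Join every node to $d$ by one arc of infinite capacity, and take $\alpha=2$, so that case (A) holds. Let $h$ be a large integer.

First give one node input $1/8$ and toll $h$, and give nine nodes input $1/9$ and toll $0$. Three updates at each of the nine nodes give $R=1/4$, so $M(1/4)\le27$. Southwell's rule updates the first node $16h$ times before any traffic is delivered. Its ratio to the best order is unbounded, although $n=11$.

Next give one node input $1$, give the other nodes input $1/(4n)$, and let all tolls be $h$. Updating only the first node shows that $M(3/8)\le2h+3$. The synchronous and cyclic orders deliver nothing during their first $2h(n-1)$ updates.

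### 4.2. A lower bound for all on-line rules

An *on-line rule* builds a schedule step by step, possibly at random. It knows the graph, the inputs, $\alpha$, $\epsilon$ and all past prices and flows. It also knows the whole cost function of each arc incident to a node that has had a positive surplus. Backlog algorithms and the rules of Section 4.1 are on-line.

**THEOREM 4.1.** There are a constant $c>0$ and infinitely many $n$ with the following property. For every on-line rule there are a problem with $n$ nodes satisfying the hypotheses of Section 2, with $\alpha=2\beta a$, and an accuracy $\epsilon$, such that with probability at least $63/64$ the rule still has $R\ge5\epsilon$ after

$$c\,\frac{\ln n}{(\ln\ln n)^3}\,M(\epsilon)$$

updates. The same holds for $\alpha=\beta a$.

*Proof.* The network is a series of groups of layers. A flow sent through a group speeds up each of its layers in turn, and releases a larger flow for the next group. The first flow comes from a small source hidden among many others.

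*The network.* Let $L\ge16$ be an integer, and put

$$S=1+\lceil\log_8(6L)\rceil,\qquad\Theta=L^{2SL+4},\qquad x_s=8^{s-1}\quad(1\le s\le S).$$

There are $L$ sources $\sigma_m$, each with input $4$, and $L$ relays $\sigma'_m$. There are collectors $z_0,\dots,z_{S-1}$, and we write $z_S=d$. Relays and collectors have no input.

There are also layers $X_1,\dots,X_{SL}$, where $X_l$ has $L^l$ nodes. For $l=(s-1)L+j$ with $1\le j\le L$, we call $X_l$ the $j$th layer of group $s$. It has a total input $16x_s/L$, divided equally among its nodes. We put

$$h_l=\Theta x_sL^{-2l},$$

so that $h_l\ge L^4x_s$.

A *bundle* from one set of nodes to another consists of all arcs from the first set to the second. These arcs have the same toll and share a total capacity equally. Fix an index $m^*\in\{1,\dots,L\}$ and put $\Lambda=B\Theta L^2$. The bundles are as follows.

| From | To | Total capacity | Toll |
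|---|---|---|---|
| $\sigma_m$ | $\sigma'_m$ | $3$ | $\Theta L$ |
| $\sigma'_m$ | $z_0$ | $2$ | $0$ if $m=m^*$, otherwise $\Lambda$ |
| $z_{s-1}$ | first layer of group $s$ | $x_s$ | $x_s$ |
| $j$th layer $X_l$ of group $s$, $j<L$ | $X_{l+1}$ | $(1-j/(2L))x_s$ | $2h_l$ |
| each layer $X_l$ of group $s$ | $z_s$ | $16x_s/L$ | $h_l$ |
| $z_s$, $1\le s<S$ | $d$ | $2x_s$ | $0$ |

To make (1) feasible, add an overflow node. It receives an arc of toll $\Lambda$ from each node other than $d$, and has an arc of toll $0$ to $d$. All these arcs have capacity $B$. No price will reach $\Lambda$ below, so arcs of toll $\Lambda$ carry no flow.

We take $\epsilon=3x_S$.

*A good schedule.* Treat the nodes in the order

$$\sigma_{m^*},\ \sigma'_{m^*},\ z_0,\ X_1,\dots,X_L,\ z_1,\ X_{L+1},\dots,X_{SL},$$

raising each to a target price. The targets are $2\Theta L$ for the source, $\Theta$ for the relay, and $2(1+1/L)h_l$ for the nodes of $X_l$. The target of $z_{s-1}$ is $4h_l$, where $X_l$ is the first layer of group $s$.

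Within a group $h_{l+1}=h_l/L^2$, and between groups $h_{l+1}=8h_l/L^2$. It follows that, for each bundle joining treated nodes to treated nodes or to $d$, the difference of the targets is at least the toll plus the total capacity. Such a bundle is therefore saturated once its tail has been treated.

During their treatment, the source, the relay and $z_0$ have surplus at least $1$. For $s\ge1$, the collector $z_s$ has surplus at least $16x_s-2x_s-8x_s=6x_s$. The source thus needs at most $3\alpha\Theta L$ updates. The relay and each collector need at most $2\alpha\Theta$.

A node of $X_l$ in group $s$ has surplus at least $x_s/(2L^l)$ while its price is at most $2h_l$, and at least $x_s/(2L^{l+1})$ afterwards. It needs at most $8\alpha h_lL^l/x_s+2$ updates. The whole layer needs at most $8\alpha\Theta+2L^l\le9\alpha\Theta$.

At the end, the last group delivers $16x_S$. Since $x_S\ge6L$,

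$$R\le4L+16\sum_{s<S}x_s\le4L+\tfrac{16}7x_S\le\epsilon .$$

Adding the numbers of updates, we obtain

$$M(\epsilon)\le12\,\alpha\Theta SL. \tag{11}$$

*An arbitrary schedule.* Put $W=\alpha\Theta L^2/256$. An update raises a price by at most $B/\alpha$, so prices stay below $\Lambda$ during the first $W$ updates.

Suppose that the price of $\sigma_{m^*}$ does not exceed $\Theta L$ during these updates. Then $\sigma'_{m^*}$ and $z_0$ keep zero surplus and zero price. We prove by induction on the updates that no flow enters any layer.

Assume that this holds before a given update. So far, a node of $X_l$ in group $s$ has had surplus at most $16x_sL^{-l-1}$. It sends nothing to $z_s$ unless its price exceeds $h_l$, which takes at least $\alpha\Theta L^{1-l}/16$ updates. It can then send at most $16x_sL^{-l-1}$. Hence, after the given update, the total flow into $z_s$ from its group is at most

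$$W\cdot\frac{256\,x_s}{\alpha\Theta L^2}=x_s . \tag{12}$$

Surpluses are nonnegative. For $1\le s<S$, the flow from $z_s$ to $d$ is therefore at most $x_s$, and the price of $z_s$ is at most $x_s$. This is less than the toll $x_{s+1}$, so no collector sends flow to a layer.

Consider now the layers in increasing order. A node of $X_l$ can send flow to $X_{l+1}$ only if its price exceeds $2h_l$. At such a price its arc to $z_s$ is saturated and carries its whole input. As the node receives nothing, any further outflow would make its surplus negative. This completes the induction.

By (12), the traffic delivered is at most $\sum_sx_s$. Consequently $R\ge15x_S=5\epsilon$.

*Hiding the source.* Fix the random choices of the rule. Run it for $W$ updates on the network in which all $L$ arcs $(\sigma'_m,z_0)$ have toll $\Lambda$. A source needs at least $\alpha\Theta L/4$ updates to exceed the price $\Theta L$, so at most $L/64$ sources do so.

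If $\sigma_{m^*}$ is not one of them, neither end of the arc $(\sigma'_{m^*},z_0)$ has had a positive surplus. The rule then has the same information, and makes the same run, on the network with index $m^*$. Averaging over $m^*$ and the random choices, we find one index for which $R\ge5\epsilon$ after $W$ updates with probability at least $63/64$.

By (11), $W/M(\epsilon)\ge L/(3072\,S)$. Finally, $S$ is of order $\ln L$ and $\ln n$ is of order $SL\ln L$. Thus $L/S$ is of order $\ln n/(\ln\ln n)^3$. Q.E.D.

### 4.3. The margin in the accuracy

The factor $1+\eta$ in Theorem 3.2 cannot be removed. Keep only the sources, the relays and the overflow node of the preceding construction, and replace $z_0$ by $d$. Then $n=2L+2$ and $B=4L$.

Treating $\sigma_{m^*}$ and its relay delivers two units, so $M(4L-2)\le5\alpha\Theta L$. By the last part of the proof, for each on-line rule there is an index $m^*$ for which, with probability at least $63/64$, nothing is delivered in $W$ updates. Hence every on-line rule loses a factor of order $n$ when $\eta\le1/n$.

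## 5. CONCLUSIONS

For the single destination problems of [7], a local rule for deciding when to update is nearly as economical as the best order chosen in advance. With half the stepsize of [7] and a factor two in the accuracy, the best guarantee available to an on-line rule is at most of order $\ln n$. For infinitely many $n$ it is at least of order $\ln n/(\ln\ln n)^3$. With feedback from the destination and a factor three in the accuracy, the same rule approaches the least work and the least number of rounds together.

We have not closed the gap $(\ln\ln n)^3$, and we do not know whether the lower bound holds for bounded degrees. The factor $\log a$ for the full stepsize may be unnecessary. Our proofs rely on nonnegative surpluses, and do not cover inputs of both signs or several commodities.
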